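# Exact Maximum Likelihood Estimation for Spectral Compressed Sensing by Convex Relaxation of the Double Hankel Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies maximum likelihood (ML) estimation of $K$ undamped sinusoids from $N$ regularly spaced noisy samples, or from a subset of them. We show that a semidefinite relaxation of the double Hankel model returns, with high probability, the exact global ML estimate, with all poles on the unit circle. It suffices that the frequencies be separated by $\gamma/N$ for some $\gamma>2$ and that the weakest component have an integrated signal-to-noise ratio (SNR) of order $\log N+\sqrt K$. The separation constant is optimal, and for $K=O(\log^2N)$ so is the order of the SNR. For clustered frequencies the relaxation stays exact down to the statistical resolution limit. We also prove exactness with missing data, using a larger program. It returns the ML estimate over a class of incoherent signals from $O(K^2\log N)$ random samples, and the unrestricted ML estimate from $O(K^4\log N)$.

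## I. Introduction

In spectral compressed sensing one observes
$$\tilde y_n=y^o_n+e_n,\qquad y^o_n=\sum_{k=1}^K s_kz_k^n,\qquad z_k=e^{i2\pi f_k},\tag{1}$$
for $n$ in a set $\Omega\subseteq\{0,\dots,N-1\}$. The frequencies $f_k\in\mathbb R/\mathbb Z$ are distinct and the amplitudes $s_k$ are nonzero. We take $K$ as known. Let $S_0\subset\mathbb C^N$ be the set of sums of at most $K$ undamped sinusoids. In white Gaussian noise, the ML estimate solves
$$\min_{y\in S_0}\ \|\mathcal P_\Omega(y-\tilde y)\|^2,\tag{2}$$
where $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero.

Problem (2) is the standard benchmark for frequency estimation, but its objective has many local minima [2], [3]. Atomic norm minimization [4], [5] and Hankel nuclear norm minimization [6] avoid this difficulty by solving other problems.

Yang and Wu [1] approach (2) in two steps. They first replace $S_0$ by a rank constraint on a double Hankel matrix, which retains information about undampedness. They then replace the rank by the nuclear norm. They expected the first step to keep the poles on the unit circle when the frequencies are properly separated, and observed this numerically. The second step changes the estimate. We ask whether a convex program can solve (2) itself at the noise levels where ML estimation is useful.

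### A. Main Contributions of This Paper

The first contribution is a positive answer for separated frequencies (Theorem 1). A semidefinite program (SDP) whose only parameter is $K$ returns the ML estimate down to a per-sample SNR of order $(\log N+\sqrt K)/N$. This also proves the expectation of [1] about the poles.

The second contribution removes the separation condition (Theorem 2). For clusters of $r$ frequencies at spacing $\Delta\ll1/N$, the tolerated noise is proportional to $(N\Delta)^{2r-1}$. No estimator can improve this exponent.

The third contribution is exactness with missing data (Theorem 3). The required SNR depends on the number of observed samples in place of $N$.

All three results use one explicit dual certificate, obtained by division of bivariate polynomials. Its bound does not depend on $K$, on the dynamic range, or on the distances within a cluster.

### B. Related Work

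Atomic norm denoising estimates separated frequencies to within a logarithmic factor of the Cramér–Rao bound (CRB) [7]. Gradient-MUSIC and ESPRIT attain optimal error orders [9], [10]. These methods do not maximize the likelihood. The Hankel–Toeplitz model of [8] reformulates the ML problem, but remains nonconvex.

The closest results concern structured low rank approximation. Andersson and Carlsson [11] use a convex envelope and give an a posteriori test for exactness. Their basic formulation weights the samples triangularly, and their guarantee does not cover missing data. Cifuentes [12] proves that an SDP finds the nearest rank deficient structured matrix when the data lie in a sufficiently small, unquantified neighborhood of the model. He notes that his proof does not apply to missing data [12, Remark 3.6]. To our knowledge, exactness was known neither at the threshold SNR for $K\ge2$ nor under compressive sampling. Exactness results of this type are known for angular synchronization [15].

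Several of our tools are borrowed. The relaxation of rank is the matrix perspective of Bertsimas, Cory-Wright and Pauphilet [13], combined with a second-moment lifting as in [14]. Prediction filters of small norm were used for denoising by Harchaoui, Juditsky, Nemirovski and Ostrovsky [16]. Our density condition goes back to Donoho [17]. Multiplying polynomials attached to separated subsets is an idea of Morgenshtern and Candès [18].

### C. Notation and Organization

We regard $\mathbb C^N$ as a real space with inner product $\langle u,v\rangle=\operatorname{Re}u^Hv$ and Euclidean norm $\|\cdot\|$. The conjugated backward version of $y$ is $\breve y_n=\overline{y_{N-1-n}}$. Distances between frequencies are taken on $\mathbb R/\mathbb Z$. The $K$th singular value of a matrix is $\sigma_K$. *Gaussian noise* means i.i.d. $\mathcal{CN}(0,\sigma^2)$ entries, independent of $\Omega$.

Section II recalls the previous models. Section III presents the convex programs, and Section IV states their guarantees. Section V concludes. The main proofs are in the Appendix.

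## II. Previous Optimization Models

### A. Low Rank Double Hankel Model

Let $N_1=\lceil (N+1)/2\rceil$ and $N_2=\lfloor (N+1)/2\rfloor$. Let $\mathcal Hy$ be the $N_1\times N_2$ matrix with entries $y_{j+l}$, indexed from zero. For $x=(x^{(1)},x^{(2)})\in\mathbb C^{2N}$ put
$$\mathcal Dx=[\,\mathcal Hx^{(1)}\mid \mathcal Hx^{(2)}\,],\qquad D(y)=\mathcal D(y,\breve y).$$
If $y\in S_0$ has amplitudes $s_k$, then $\breve y$ has the same poles and amplitudes $\breve s_k=\bar s_kz_k^{1-N}$. Hence
$$S_0\subseteq S_2:=\{y:\operatorname{rank}D(y)\le K\}.$$
The model of [1] replaces $S_0$ by $S_2$ in (2). The set $S_2$ also contains signals with pairs of poles $z,1/\bar z$ off the circle.

### B. Norm Minimization

The convex approach of [1] minimizes the nuclear norm of $D(y)$ subject to a positive bound on $\|\mathcal P_\Omega(y-\tilde y)\|$. For this or any other norm, a nonzero solution $\hat y$ satisfies $\langle\mathcal P_\Omega(\tilde y-\hat y),\hat y\rangle>0$ by the optimality conditions. Since $S_0$ is a cone, the same inner product vanishes at the ML estimate. Exactness therefore requires a different kind of relaxation.

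## III. Convex Relaxations of the ML Problem

### A. Full Sampling

Let $\Theta$ be the linear map on $2N\times2N$ matrices determined by $\Theta(xx^H)=(\mathcal Dx)^H\mathcal Dx$. Writing $x=(y,\breve y)$, we impose
$$\begin{bmatrix}1&x^H\\x&X\end{bmatrix}\succeq0,\qquad \begin{bmatrix}\Theta(X)&D(y)^H\\D(y)&P\end{bmatrix}\succeq0,\qquad \operatorname{tr}P\le K,\tag{3}$$
and solve
$$\min_{y,X,P}\ \tfrac12\operatorname{tr}X-2\langle\tilde y,y\rangle+\|\tilde y\|^2\quad\text{subject to (3).}\tag{4}$$
All matrices in this SDP have order $O(N)$.

### B. Compressive Sampling

With missing data we add a prediction filter to the unknowns. Let $L=\lfloor N/4\rfloor$ and $\nu>0$. Let $S_0(\nu)$ consist of the signals in $S_0$ for which some polynomial $\phi(z)=\sum_{l=1}^L\phi_lz^l$ satisfies
$$\phi(z_k)=1\ \text{ for all }k,\qquad \sum_l|\phi_l|^2\le\nu/N.\tag{5}$$
Thus $\nu$ is an incoherence parameter.

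We use a moment relaxation [22] in indeterminates $\xi\in\mathbb C^N$ and $\phi\in\mathbb C^L$. Degrees refer to their real and imaginary parts. The variable is a real linear functional $\mathcal L$, extended to complex coefficients, on polynomials of degree at most two in $\xi$ and at most two in $\phi$. We require:

- (L1) $\mathcal L(1)=1$, and $\mathcal L(|g|^2)\ge0$ whenever $g$ has degree at most one in each of $\xi$ and $\phi$.
- (L2) $\mathcal L\big((\nu/N-\|\phi\|^2)|g|^2\big)\ge0$ for every affine function $g$ of $\xi$.
- (L3) $\mathcal L\big(|\xi_n-\sum_l\phi_l\xi_{n+l}|^2\big)=0$ for $0\le n<N-L$, and likewise with $\breve\xi$ in place of $\xi$.

Set $y=\mathcal L(\xi)$ and $X=\mathcal L\big((\xi,\breve\xi)(\xi,\breve\xi)^H\big)$. The program is
$$\min_{\mathcal L,P}\ \mathcal L\big(\|\mathcal P_\Omega(\xi-\tilde y)\|^2\big)\quad\text{subject to (L1)–(L3) and (3).}\tag{6}$$
It is an SDP with matrices of order $O(N^2)$.

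### C. Properties

**Proposition 1.** Every signal in $S_2$ generates a feasible point of (4), and every signal in $S_0(\nu)$ generates one of (6). The objective at that point is the least squares cost of the signal. If $\nu\ge64K^2$ and $N\ge32K^2$, then $S_0(\nu)=S_0$.

*Proof.* Take $X=xx^H$ and let $P$ be the projector onto the range of $D(y)$. The second matrix in (3) is then $[D(y)\mid P]^H[D(y)\mid P]$. For (6), let $\mathcal L$ be evaluation at the signal and its filter.

For every $m\ge1$ there is a polynomial $b_0$ of degree at most $m$ with $b_0(0)=1$, $b_0(1)=0$ and $|b_0|\le e^{2/m}$ on the unit circle (Halász's lemma, see [21]). Take $m=\lfloor N/(4K)\rfloor$ and $1-\phi(z)=\prod_kb_0(z/z_k)$. Parseval's identity gives $\|\phi\|^2\le e^{4K/m}-1\le64K^2/N$. $\square$

We call a program *exact* if it has an optimal point generated by a signal $\hat y$ with $K$ distinct poles on the unit circle, and every optimal point has $y=\hat y$ and $X=xx^H$. For (4), this makes $\hat y$ the unique least squares fit in both $S_0$ and $S_2$. For (6), it makes $\hat y$ the unique least squares fit in $S_0(\nu)$. The frequencies $\hat f_k$ can then be read off from $\hat y$ by ESPRIT.

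The optimal value of each program is a lower bound on the corresponding least squares cost for all data. Global optimality can therefore be verified from the output.

## IV. Theoretical Guarantees

Call the frequencies *$(r,\gamma)$-regular* if every open arc of length $r\gamma/N$ contains at most $r$ of them. For $r=1$ this means separation by at least $\gamma/N$. For $r=K$ it is no restriction. Define
$$\delta_{jk}=\min\{1,N|f_j-f_k|\},\qquad \delta_k=\min_{j\ne k}\delta_{jk},\qquad \Pi_k=\prod_{j\ne k}\delta_{jk},$$
with $\delta_1=\Pi_1=1$ if $K=1$. Define the margins
$$\mu=\sqrt N\min_k|s_k|\Pi_k^2,\qquad \eta=\sqrt N\min_k|s_k|\Pi_k^2\delta_k\le\mu.\tag{7}$$
From now on $c,C,C_1$ denote positive constants that depend only on $r$ and $\gamma$, and $N$ exceeds such a constant.

### A. Full Sampling With Separated Frequencies

**Theorem 1.** Let $\gamma>2$. Suppose that all samples are observed, the noise is Gaussian, and the frequencies are separated by at least $\gamma/N$. If
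$$\rho:=\frac{N\min_k|s_k|^2}{\sigma^2}\ge C\big(\log N+\sqrt K\big),\tag{8}$$
then (4) is exact with probability at least $1-2N^{-2}$. On the same event,
$$|\hat f_k-f_k-g_k|\le C\,\frac{\log N+\sqrt K}{\sqrt\rho}\,\sqrt{\mathrm{CRB}_k}\qquad\text{for all }k,$$
where $\mathrm{CRB}_k$ is the CRB for $f_k$ and $g_k$ is a centered Gaussian variable of variance $\mathrm{CRB}_k$.

In particular, the solution of the convex program is asymptotically efficient when $\rho/(K+\log^2N)\to\infty$.

### B. Full Sampling With Closely Located Frequencies

**Theorem 2.** Suppose that all samples are observed and the frequencies are $(r,\gamma)$-regular with $\gamma>2$.

(a) Program (4) is exact for every noise vector with $\|e\|\le c\eta$.

(b) Let the noise be Gaussian and let $t>0$. If
$$\mu\ge C\sigma\sqrt{\log N}\qquad\text{and}\qquad\eta\ge C\sigma\sqrt{K+t},\tag{9}$$
then, with probability at least $1-N^{-2}-e^{-t}$, program (4) is exact and
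$$|\hat f_k-f_k|\le\min\Big\{\frac{C\sigma\sqrt{K+t}}{N^{3/2}|s_k|\Pi_k^2},\ \frac{\delta_k}{4N}\Big\}\qquad\text{for all }k.$$

If the minimum separation is $\Delta\le1/N$, then $\mu\ge\sqrt N(N\Delta)^{2r-2}\min_k|s_k|$ and $\eta\ge\sqrt N(N\Delta)^{2r-1}\min_k|s_k|$.

### C. Compressive Sampling

**Theorem 3.** Let the frequencies be $(r,\gamma)$-regular with $\gamma>4$, and let the noise be Gaussian. Let each index belong to $\Omega$ independently with probability $p=M/N$, and let $0<\epsilon<1$. If
$$\nu\ge C_1K,\qquad M\ge C\nu^2\log N,\qquad p\,\eta^2\ge C\epsilon^{-1}\sigma^2(K+\log N),\tag{10}$$
then $S_0(\nu)$ contains every signal in $S_0$ with $(r,\gamma)$-regular frequencies. With probability at least $1-\epsilon-3N^{-2}$, program (6) is exact and
$$\frac1N\|\hat y-y^o\|^2\le\frac{C\sigma^2(K+\log N)}{M}.$$

The choice $\nu=C_1K$ needs $O(K^2\log N)$ samples. By Proposition 1, the choice $\nu=\max\{C_1K,64K^2\}$ solves (2) itself from $O(K^4\log N)$ samples. For separated frequencies, $p\eta^2=M\min_k|s_k|^2$.

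### D. Sharpness of the Conditions

The following obstructions apply to every estimator.

1. *The term $\log N$.* Let $K=1$, with $f_1$ uniform on $\{j/N\}$. The mutual information between $f_1$ and the data is at most $\rho$. By Fano's inequality, an error below $1/(2N)$ has probability at most $(\rho+\log2)/\log N$.

2. *The constant $2$.* For $\gamma<2$, Moitra [19] constructs pairs of $\gamma/N$-separated signals that cannot be distinguished unless the noise is exponentially small in $K$.

3. *The margin $\eta$.* Let $N\Delta\le1$, and split the binomial expansion of $(1-e^{i\pi\Delta n})^{2r-1}$ into even and odd terms. This writes it as the difference of two signals, each with $r$ frequencies at spacing $\Delta$. Their frequencies are offset by $\Delta/2$, but their distance is at most $\sqrt N(\pi N\Delta)^{2r-1}\le C\eta$. They cannot be reliably distinguished when $\eta\le c\sigma$. This is the known minimax scaling [20].

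We do not know whether the dependence on $K$ in (8)–(10) is optimal.

## V. Conclusion

The double Hankel model admits a convex relaxation that solves the undamped ML problem exactly. For fixed $K$, exactness persists to the order of the SNR threshold and to the minimax resolution scaling. A higher lifting extends it to compressive samples.

Our results assume a known model order and one-dimensional frequencies, and the constants are not optimized. Program (6) has polynomial size but is large. Its sample size is at least quadratic in $K$, whereas stable recovery needs only a nearly linear number of samples [1], [6]. Whether a single convex program can be exact at that sample size remains open.

## Appendix

We first show that a dual certificate controls the linear term of the objective (A, B). We then construct the certificate (C, D), derive a deterministic criterion for exactness (E), and verify it in each theorem (F–H).

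Polynomials are identified with their coefficient vectors. Thus $\|u\|$ is also the $L^2$ norm on the unit circle with normalized measure, and $\|u\|_\infty$ is the maximum there. We use two standard facts.

- *Large sieve* [19, Sec. 2.3]. If the frequencies are separated by at least $d$, their Vandermonde matrix $A$ with $m$ rows satisfies $(m-1-1/d)I\preceq A^HA\preceq(m+1/d)I$.
- *Gaussian concentration.* A $B$-Lipschitz function of the Gaussian noise exceeds its mean by $B\sigma\sqrt t$ with probability at most $e^{-t}$.

### A. Problem Reformulation

For a feasible point and a vector $y'\in\mathbb C^N$, put
$$\mathcal E(y')=\|y-y'\|^2+\tfrac12\operatorname{tr}(X-xx^H).$$
In (4), set $\mathcal E_\Omega=\mathcal E$. In (6), we have $\mathcal E(y')=\mathcal L(\|\xi-y'\|^2)$, and we set $\mathcal E_\Omega(y')=\mathcal L(\|\mathcal P_\Omega(\xi-y')\|^2)$. In both programs the objective equals
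$$\|v\|^2-2\langle v,y-y'\rangle+\mathcal E_\Omega(y'),\qquad v=\mathcal P_\Omega(\tilde y-y').\tag{11}$$

If $y'\in S_0$ has parameters $s_k,z_k$, its tangent space is
$$T(y')=\Big\{\Big(\sum_k(\alpha_k+i\beta_ks_kn)z_k^n\Big)_n:\ \alpha\in\mathbb C^K,\ \beta\in\mathbb R^K\Big\}.$$
It contains $y'$. For $v\in\mathbb C^N$ let $q_v(z)=\sum_n\bar v_nz^n$. Then $v\perp T(y')$ means that $q_v(z_k)=0$ and $s_kz_kq_v'(z_k)\in\mathbb R$ for all $k$. On the circle, $q_{\breve v}(z)=z^{N-1}\overline{q_v(z)}$. Differentiating this identity along the circle shows that such a $v$ satisfies
$$q_v(z_k)=q_{\breve v}(z_k)=0,\qquad s_kq_v'(z_k)+\breve s_kq_{\breve v}'(z_k)=0.\tag{12}$$

### B. Dual Certificate

Identify an $N_1\times N_2$ matrix $V$ with the polynomial $V(z,w)=\sum V_{jl}z^jw^l$. We call $V(z,z)$ its *diagonal*, and put
$$\|V\|_{2,\infty}=\max_{|w|=1}\|V(\cdot,w)\|.$$

**Lemma 1.** Let $D'=D(y')$ have rank $K$. Let $V=[V_1\mid V_2]$ satisfy $V^TD'=0$ and $D'V^T=0$. Then every point satisfying (3) obeys
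$$|\operatorname{tr}(V^TD(y))|\le\frac{2\sqrt N\,\big(\|V_1\|_{2,\infty}^2+\|V_2\|_{2,\infty}^2\big)^{1/2}}{\sigma_K(D')}\,\mathcal E(y').$$

*Proof.* Since $X\succeq xx^H$, there is a random vector $\chi$ with mean $x$ and $\mathbb E\chi\chi^H=X$. Put $\zeta=\chi-(y',\breve y')$, so that $\mathbb E\|\zeta\|^2=2\mathcal E(y')$. The second constraint in (3) gives, for all matrices $A,B$ of compatible sizes,
$$\mathbb E\|(\mathcal D\chi)A\|_F^2+2\operatorname{Re}\operatorname{tr}(B^HD(y)A)+\operatorname{tr}(B^HPB)\ge0.\tag{13}$$

Let $P'$ be the projector onto the range of $D'$. Take $A$ to be the pseudoinverse of $D'$, and $B=-P'$. Since $(\mathcal D\zeta)A=(\mathcal D\chi)A-P'$, inequality (13) becomes $K-\operatorname{tr}(P'P)\le\mathbb E\|(\mathcal D\zeta)A\|_F^2$. Using $\operatorname{tr}P\le K$ and $\|\mathcal D\zeta\|_F^2\le N\|\zeta\|^2$, we get
$$\operatorname{tr}((I-P')P)\le2N\mathcal E(y')/\sigma_K(D')^2.\tag{14}$$

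Next take $A=V^T$ and let $B$ range over the scalar multiples of $I-P'$. As $V^TP'=0$ and $D'V^T=0$, (13) gives
$$|\operatorname{tr}(V^TD(y))|^2\le\mathbb E\|(\mathcal D\zeta)V^T\|_F^2\cdot\operatorname{tr}((I-P')P).\tag{15}$$
A row $(v_1,v_2)$ of $V$ produces one column of $(\mathcal D\zeta)V^T$. The entries of that column are Fourier coefficients of $\zeta^{(1)}(1/w)v_1(w)+\zeta^{(2)}(1/w)v_2(w)$. Apply Bessel's inequality and Cauchy–Schwarz, and sum over the rows:
$$\|(\mathcal D\zeta)V^T\|_F^2\le\|\zeta\|^2\big(\|V_1\|_{2,\infty}^2+\|V_2\|_{2,\infty}^2\big).$$
Substituting this bound and (14) into (15) proves the lemma. $\square$

### C. Interpolating Polynomials

**Lemma 2.** Let $a\in\{1/2,1/4\}$ and $\gamma>1/a$. Let $F$ be an $(r,\gamma)$-regular set, let $f\notin F$, and put $z_*=e^{i2\pi f}$. There is a polynomial $u$ of degree at most $aN-2$ that vanishes at the poles of $F$ and satisfies
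$$u(z_*)=\prod_{f'\in F}\min\{1,N|f-f'|\},\qquad|u(z)|\le\frac{C}{(1+N|z-z_*|)^3}\quad(|z|=1).$$

*Proof.* Let $d=r\gamma/N$ and $\varepsilon=(a-1/\gamma)/4$. We multiply factors of three kinds.

The points at distance at least $d$ from $f$ lie on an arc. Number them along this arc and split them into $r$ sets by their index modulo $r$. Each set, together with $f$, is $d$-separated. Apply the large sieve with $m=\lceil1/d+\varepsilon N/r\rceil+1$. It gives a polynomial of degree less than $m$ and norm at most $C/\sqrt N$ that vanishes on the set and equals one at $z_*$. This polynomial is bounded by $C$ on the circle.

At most $2r$ points $f'$ remain. Let $m'=\lfloor\min\{\varepsilon N/(2r),1/(2d)\}\rfloor$. For each such point, with pole $z'$, use the factor
$$\min\{1,N|f-f'|\}\,\frac{z^{m'}-z'^{m'}}{z_*^{m'}-z'^{m'}}.$$
It is bounded by $C$, because its denominator has modulus at least $4m'|f-f'|$.

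The last factor is $\big(\frac1{m''}\sum_{0\le l<m''}(z/z_*)^l\big)^3$ with $m''=\lfloor\varepsilon N/3\rfloor$. It supplies the decay. The total degree is at most $N/\gamma+3\varepsilon N+r\le aN-2$. $\square$

Unless stated otherwise we take $a=1/2$. Fix regular frequencies and let $\theta_k(z)=(1+N|z-z_k|)^{-1}$. On the circle, $\sum_k\theta_k^2\le C$ and $\int\theta_k^2\le C/N$. By Cauchy–Schwarz, any polynomials with $|u_k|\le C\theta_k^2$ satisfy
$$\Big\|\sum_kc_ku_k\Big\|^2\le\frac CN\sum_k|c_k|^2.\tag{16}$$

We need two families of polynomials from Lemma 2. The polynomial $\ell_k$ peaks at $z_k$, vanishes at all other poles, and has $\ell_k(z_k)=\Pi_k$.

For the second family, note that each $k$ has at most $r-1$ indices $j\neq k$ with $\delta_{jk}<1$. Greedy coloring therefore splits the indices into classes $\mathcal C_1,\dots,\mathcal C_r$ such that $\delta_{jk}=1$ for distinct indices in one class. For $k\in\mathcal C_t$, let $u_k$ peak at $z_k$ and vanish at all other poles of $\mathcal C_1\cup\dots\cup\mathcal C_t$. Then
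$$u_k(z_k)=\pi_k:=\prod_{j\in\mathcal C_1\cup\dots\cup\mathcal C_{t-1}}\delta_{jk}.$$

**Lemma 3.** Let $g$ be a scalar or vector valued polynomial of degree less than $N$ that vanishes at the poles of $\mathcal C_1\cup\dots\cup\mathcal C_{t-1}$. Write $|\cdot|$ for the Euclidean norm of its values. Then
$$\max_{k\in\mathcal C_t}\frac{|g(z_k)|}{\pi_k}\le C\|g\|_\infty,\qquad\sum_{k\in\mathcal C_t}\frac{|g(z_k)|^2}{\pi_k^2}\le CN\|g\|^2.$$

*Proof.* Divide $g$ by the factors $z-z_j$ for which $j$ is in an earlier class and $\delta_{jk}<1$. Apply the mean value property to the quotient on the annulus $8/N\le|z-z_k|\le9/N$. On this annulus $|z-z_j|\ge1/N$, while $|z_k-z_j|\le2\pi\delta_{jk}/N$. So $|g(z_k)|/\pi_k$ is at most $C$ times the average of $|g|$ over the annulus.

The annuli have area $17\pi/N^2$, have bounded overlap, and lie in the ring $\big||z|-1\big|\le9/N$. On each circle $|z|=R$ in this ring, the maximum and the $L^2$ norm of $g$ are at most $e^9$ times their values on the unit circle. Both bounds follow. $\square$

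Fix $c_0\in(0,1/4]$ such that $\gamma'=\gamma-2c_0$ exceeds $2$, or exceeds $4$ in the setting of Theorem 3. Let $\mathcal B$ be the set of signals with arbitrary amplitudes and with frequencies satisfying
$$|f_k'-f_k|\le c_0\delta_k/N\qquad\text{for all }k.\tag{17}$$
These frequencies are distinct and $(r,\gamma')$-regular.

**Lemma 4.** We have $\sigma_K(D(y^o))\ge c\sqrt N\mu$. Moreover, every $y'\in\mathcal B$ satisfies
$$|f_k'-f_k|\le\frac{C\|y'-y^o\|}{N^{3/2}|s_k|\Pi_k^2}.$$

*Proof.* Let $B_j$ be the $N_j\times K$ matrix with columns $\ell_k$. Then $B_1^T(\mathcal Hy^o)B_2=\operatorname{diag}(s_k\Pi_k^2)$, and $\|B_j\|\le C/\sqrt N$ by (16). This proves the first claim.

For the second, assume $f_k'\ne f_k$. Let $u$ be given by Lemma 2 for $F=\{f_1',\dots,f_K'\}$ and $f=f_k$. For $j\neq k$, (17) gives $|f_k-f'_j|\ge\frac34|f_k-f_j|$. At most $r$ factors of $u(z_k)$ are less than one, so $u(z_k)\ge c\,\Pi_kN|f_k'-f_k|$. The product $g=u\ell_k$ has degree less than $N$ and norm at most $C/\sqrt N$. It satisfies $\sum_ng_n(y^o_n-y'_n)=s_k\Pi_ku(z_k)$, and Cauchy–Schwarz finishes the proof. $\square$

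### D. Construction of the Dual Certificate

**Lemma 5.** For regular poles there are polynomials $\Lambda_1,\dots,\Lambda_K$, depending only on the poles, with the following property. Let $V_0$ be an $N_1\times N_2$ matrix whose diagonal $q$ vanishes at every $z_k$. Then there is an $N_1\times N_2$ matrix $V$ with diagonal $q$ such that, for all $k$,
$$V(z_k,w)=0,\qquad V(z,z_k)=q'(z_k)\Lambda_k(z),\qquad\|V\|_{2,\infty}\le C\|V_0\|_{2,\infty}.$$

*Proof.* Starting from $V=V_0$, we make $2r$ corrections. Each is a polynomial multiple of $z-w$, so it preserves the diagonal. Each also respects the degree bounds, since $\deg u_k\le N/2-2$.

*Step 1.* For $t=1,\dots,r$, replace $V$ by
$$V(z,w)-\sum_{k\in\mathcal C_t}\frac{u_k(w)}{\pi_k}\,V(z,z_k)\,\frac{z-w}{z-z_k}.$$
The division is exact because $V(z_k,z_k)=q(z_k)=0$. After round $t$, we have $V(\cdot,z_k)=0$ for all $k\in\mathcal C_1\cup\dots\cup\mathcal C_t$.

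Before round $t$, Lemma 3 gives $\|V(\cdot,z_k)\|\le C\pi_k\|V\|_{2,\infty}$ for $k\in\mathcal C_t$. Division by $z-z_k$ multiplies the norm by at most $N$, since the coefficients of the quotient are modulated partial sums. Write $\frac{z-w}{z-z_k}=1+\frac{z_k-w}{z-z_k}$. For $|w|=1$, the correction then has norm at most
$$C\|V\|_{2,\infty}\sum_k|u_k(w)|(1+N|w-z_k|)\le C\|V\|_{2,\infty}.$$

*Step 2.* For $t=1,\dots,r$, replace $V$ by
$$V(z,w)-\sum_{k\in\mathcal C_t}\frac{u_k(z)}{\pi_k}\,V(z_k,w)\,\frac{w-z}{w-z_k}.\tag{18}$$
After round $t$, we have $V(z_k,\cdot)=0$ for all $k\in\mathcal C_1\cup\dots\cup\mathcal C_t$. With $c_k(w)=V(z_k,w)/\pi_k$, the correction equals
$$\sum_kc_k(w)\,u_k(z)-\sum_k\frac{c_k(w)}{N(w-z_k)}\cdot N(z-z_k)u_k(z).$$
Lemma 3 gives $\sum_k|c_k(w)|^2\le CN\|V\|_{2,\infty}^2$ for $|w|=1$.

The coefficients $c_k(w)/(N(w-z_k))$ obey a bound of the same form. This is immediate for the indices with $|w-z_k|\ge1/N$. There are at most $r$ other indices. For those, $c_k(z_k)=0$, and Bernstein's inequality bounds the coefficient by $\|c_k\|_\infty\le C\sqrt N\|V\|_{2,\infty}$. By (16), the correction has norm at most $C\|V\|_{2,\infty}$.

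It remains to determine $V(z,z_j)$. We claim that throughout Step 2 it equals $q'(z_j)\Lambda_j(z)$, for a polynomial $\Lambda_j$ that depends only on the poles and the round. This holds initially with $\Lambda_j=0$. Set $w=z_j$ in (18). A term with $k\ne j$ is a fixed polynomial times $V(z_k,z_j)=q'(z_j)\Lambda_j(z_k)$. The term with $k=j$ is a fixed polynomial times
$$\partial_wV(z_j,z_j)=q'(z_j)-\partial_zV(z_j,z_j)=q'(z_j)\big(1-\Lambda_j'(z_j)\big).$$
The claim follows by induction. $\square$

Let $\omega_n=\min\{n+1,N-n\}$, the length of the $n$th antidiagonal. For $v\in\mathbb C^N$, let $V_v$ have entries $\bar v_{j+l}/\omega_{j+l}$. Its diagonal is $q_v$. Define the norm $\|v\|_\diamond=\|V_v\|_{2,\infty}$. By symmetry, $\|\breve v\|_\diamond=\|v\|_\diamond$.

**Lemma 6.** Let $y'\in S_0$ have regular frequencies and $\operatorname{rank}D(y')=K$. For every $v\perp T(y')$ and every point satisfying (3),
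$$|\langle v,y-y'\rangle|\le\frac{C\sqrt N\,\|v\|_\diamond}{\sigma_K(D(y'))}\,\mathcal E(y').$$

*Proof.* Let $s_k,z_k$ be the parameters of $y'$. By (12), Lemma 5 applies to $V_v$ and $V_{\breve v}$. Call the results $V_1$ and $V_2$, and put $V=[V_1\mid V_2]$. Since $V_1(z_k,\cdot)=V_2(z_k,\cdot)=0$, we have $V^TD(y')=0$. Again by (12),
$$s_kV_1(\cdot,z_k)+\breve s_kV_2(\cdot,z_k)=\big(s_kq_v'(z_k)+\breve s_kq_{\breve v}'(z_k)\big)\Lambda_k=0,$$
so $D(y')V^T=0$. Finally, $\operatorname{tr}(V^TD(y))=v^Hy+\breve v^H\breve y=2\langle v,y-y'\rangle$, because $y'\in T(y')$. Apply Lemma 1. $\square$

### E. A Deterministic Criterion for Exactness

Let $\lambda$ be the largest density of $\Omega$ in an initial or final segment of $\{0,\dots,N-1\}$. Under full sampling $\lambda=1$.

**Lemma 7.** If $v$ is supported on $\Omega$, then $\|v\|_\diamond\le\sqrt{8\lambda}\,\|v\|$. If $v$ is the orthogonal projection of Gaussian noise onto a fixed real subspace of vectors supported on $\Omega$, then $\|v\|_\diamond\le C\sigma\sqrt{\lambda\log N}$ with probability at least $1-N^{-2}$.

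*Proof.* For $|w|=1$ we have $\|V_v(\cdot,w)\|=\|G(\bar v_nw^n)_n\|$. Here $G_{jn}=1/\omega_n$ if $n\in\Omega$ and $j\le n<j+N_2$, and $G_{jn}=0$ otherwise.

For $n\in\Omega$, the entry $(G^Tu)_n$ is the average of the first $n+1$ or the last $N-n$ entries of $u$. It is bounded by the initial average of the same length of the decreasing rearrangement of $|u|$. Summation by parts gives $\sum_{n\in\Omega}b_n\le\lambda\sum_nb_n$ for nonnegative nonincreasing $b_n$, and likewise from the other end. Hardy's inequality now yields $\|G\|^2\le8\lambda$. In the same way,
$$\|G\|_F^2=\sum_{n\in\Omega}1/\omega_n\le2\lambda(1+\log N).$$

The first claim follows. In the Gaussian case, for fixed $w$ we have $\|V_v(\cdot,w)\|\le\sigma(\|G\|_F+\|G\|\sqrt t)$ with probability at least $1-e^{-t}$. By Bernstein's inequality, the maximum over the circle is at most twice the maximum over $8N$ equispaced points. A union bound completes the proof. $\square$

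**Proposition 2.** Let $y^o$ have $(r,\gamma)$-regular frequencies, and let $e=\tilde y-y^o$ be arbitrary. Suppose that every signal in $\mathcal B$ generates a feasible point. Suppose also that, for some $\kappa>0$,
$$\mathcal E_\Omega(y')\ge\kappa\,\mathcal E(y')\quad\text{for all feasible points and all }y'\in\mathcal B.\tag{19}$$
Let $e_T$ be the projection of $\mathcal P_\Omega e$ onto $\mathcal P_\Omega T(y^o)$, and put $\tau=\|e_T\|$. If
$$\|\mathcal P_\Omega e\|_\diamond+\sqrt\lambda\,\tau\le c\kappa\mu\qquad\text{and}\qquad\tau\le c\sqrt\kappa\,\eta,\tag{20}$$
then the program is exact, $\hat y\in\mathcal B$, and $\|\hat y-y^o\|\le4\tau/\sqrt\kappa$.

*Proof.* Applied to generated points, (19) gives $\|\mathcal P_\Omega(y'-y^o)\|^2\ge\kappa\|y'-y^o\|^2$ on $\mathcal B$. The frequency box (17) is compact and its Vandermonde matrices have full column rank. The least squares cost therefore has a minimizer $\hat y$ on $\mathcal B$. Put $h=\hat y-y^o$.

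The vector $v=\mathcal P_\Omega e-e_T$ is orthogonal to $T(y^o)$. By Lemma 7, $\|v\|_\diamond\le Cc\kappa\mu$. Apply Lemmas 4 and 6 at $y^o$ to the point generated by $\hat y$. For small $c$ they give $2|\langle v,h\rangle|\le\frac\kappa2\|h\|^2$. Comparing the costs of $\hat y$ and $y^o$,
$$\|\mathcal P_\Omega h\|^2\le2\langle e_T,\mathcal P_\Omega h\rangle+2\langle v,h\rangle\le2\tau\|\mathcal P_\Omega h\|+\tfrac12\|\mathcal P_\Omega h\|^2.$$
Hence $\|\mathcal P_\Omega h\|\le4\tau$ and $\|h\|\le4\tau/\sqrt\kappa\le4c\eta$.

For small $c$, Lemma 4 shows that the inequalities (17) are strict at $\hat y$. So $\hat y$ is stationary, and $\hat v=\mathcal P_\Omega(\tilde y-\hat y)$ is orthogonal to $T(\hat y)$. Since $\|D(h)\|\le\sqrt{2N}\|h\|$ and $\eta\le\mu$, Weyl's inequality gives $\sigma_K(D(\hat y))\ge\frac12\sigma_K(D(y^o))$. In particular, all $K$ amplitudes of $\hat y$ are nonzero. Also,
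$$\|\hat v\|_\diamond\le\|\mathcal P_\Omega e\|_\diamond+\sqrt{8\lambda}\,\|\mathcal P_\Omega h\|\le Cc\kappa\mu.$$

Now apply Lemma 6 at $\hat y$. By (11) and (19), the objective at every feasible point is at least $\|\hat v\|^2+\frac\kappa2\mathcal E(\hat y)$. The point generated by $\hat y$ has objective $\|\hat v\|^2$. It is therefore optimal, and every optimal point has $\mathcal E(\hat y)=0$. $\square$

### F. Proof of Theorem 2

Here $\kappa=\lambda=1$. In (a), $\|e\|_\diamond\le\sqrt8\|e\|$ and $\tau\le\|e\|$, so (20) holds.

In (b), the real dimension of $T(y^o)$ is at most $3K$. Hence $\tau\le2\sigma\sqrt{K+t}$ with probability at least $1-e^{-t}$. Together with Lemma 7 and (9), this gives (20). The error bound follows from Proposition 2, Lemma 4 and (17). $\square$

### G. Proof of Theorem 1

Here $\mu=\eta=\sigma\sqrt\rho$. To reduce the requirement on $\rho$ from $K$ to $\sqrt K$, we apply Proposition 2 at a signal that absorbs the tangential part of the noise.

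Let $a_m(f)=N^{-1/2}\big((i2\pi n/N)^me^{i2\pi fn}\big)_n$, so that $a_m'=Na_{m+1}$. By the large sieve, the matrix with columns $a_m(f_k)$ has norm at most $C$ for $m\le2$ and any separated frequencies. Every $u\in T(y^o)$ has the form
$$u=\sum_k\big(\alpha_ka_0(f_k)+\beta_k\operatorname{sgn}(s_k)a_1(f_k)\big),\qquad\|\alpha\|+\|\beta\|\le C\|u\|,\tag{21}$$
with $\beta$ real. To see the bound, pair $u$ bilinearly with the coefficients of $N(z-z_k)\ell_k(z)^2$. The result has modulus $2\pi|\beta_k|/\sqrt N$, so (16) gives $\|\beta\|\le C\|u\|$. The lower large sieve bound then controls $\alpha$.

Now let $\alpha,\beta$ be the coefficients of $e_T$, and let $v=e-e_T$. Put
$$m_k=\max_{m=1,2}\ \max_{|f-f_k|\le c_0/N}|v^Ha_m(f)|,\qquad Q=\Big(\sum_k(|\alpha_k|+|\beta_k|+m_k)^4\Big)^{1/4}.$$
The quantity $Q$ is a seminorm of $e$. By (21) and the large sieve, $Q\le C\|e\|$.

Each of $\alpha_k$, $\beta_k$ and $v^Ha_m(f)$ with $m\le3$ is a centered Gaussian variable of variance at most $C\sigma^2$. The maximum over $f$ is bounded by the value at $f_k$ plus the integral of the modulus of the derivative. Thus $\mathbb EQ^4\le CK\sigma^4$. By Gaussian concentration and Lemma 7, with probability at least $1-2N^{-2}$,
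$$Q^2\le C\sigma^2(\sqrt K+\log N),\qquad\|v\|_\diamond\le C\sigma\sqrt{\log N}.\tag{22}$$
By (8), we may take $Q/\mu$ to be smaller than any prescribed constant.

Let $\vartheta_k=\beta_k/(\sqrt N|s_k|)$, so that $|\vartheta_k|\le|\beta_k|/\mu\le c_0$. Define $y'$ by
$$f_k'=f_k+\vartheta_k/N,\qquad s_k'=s_k+\alpha_k/\sqrt N.$$
Its frequencies are separated by $\gamma'/N$, and $|s_k'|\ge|s_k|/2$. Taylor's formula expresses $R=y'-y^o-e_T$ as
$$R=\int_0^1\sum_k\vartheta_k\Big[\alpha_ka_1\big(f_k+\tfrac{t\vartheta_k}N\big)+(1-t)\beta_k\operatorname{sgn}(s_k)a_2\big(f_k+\tfrac{t\vartheta_k}N\big)\Big]dt.$$
Hence $\|R\|\le CQ^2/\mu$. The noise relative to $y'$ is $\tilde y-y'=v-R$.

Let $u'$ be a unit vector in $T(y')$, with coefficients $\alpha',\beta'$ as in (21). Let $u\in T(y^o)$ have the same coefficients. Since $v\perp u$ and $|\operatorname{sgn}s_k'-\operatorname{sgn}s_k|\le2|\alpha_k|/\mu$,
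$$|\langle v,u'\rangle|=|\langle v,u'-u\rangle|\le\frac C\mu\sum_k(|\alpha_k'|+|\beta_k'|)(|\alpha_k|+|\beta_k|)m_k\le\frac{CQ^2}\mu.$$
So the projection of $\tilde y-y'$ onto $T(y')$ has norm at most $CQ^2/\mu$. Also $\|\tilde y-y'\|_\diamond\le\|v\|_\diamond+CQ^2/\mu$. By (8) and (22), condition (20) holds with $y'$ in place of $y^o$. Therefore (4) is exact.

Proposition 2 and Lemma 4 also give
$$|\hat f_k-f_k'|\le\frac{CQ^2}{\mu N^{3/2}|s_k|}.$$
The variable $g_k=f_k'-f_k$ is the least squares estimate in the linearized model, so it is centered Gaussian with variance $\mathrm{CRB}_k$. This variance is at least the reciprocal of the corresponding diagonal entry of the Fisher matrix, hence at least $c\sigma^2/(N^3|s_k|^2)$. The error bound follows from (22). $\square$

### H. Proof of Theorem 3

*Step 1: prediction filters.* Consider any $(r,\gamma')$-regular set of at most $K$ poles, and construct the polynomials $u_k$ with $a=1/4$. Start from $b=1$. For $t=1,\dots,r$, replace $b$ by
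$$b(z)-\sum_{k\in\mathcal C_t}\frac{b(z_k)}{\pi_k}\,\frac z{z_k}\,u_k(z).$$
By Lemma 3, the coefficients $b(z_k)/\pi_k$ and the norm $\|b\|_\infty$ remain bounded by constants. The final polynomial has degree at most $L$, vanishes at all poles, and satisfies $b(0)=1$. By (16), $\|1-b\|^2\le C_1K/N$. Thus $1-b$ satisfies (5). This proves the first assertion and shows that $\mathcal B\subseteq S_0(\nu)$.

*Step 2: condition (19).* Fix a feasible $\mathcal L$ and a signal $y'\in\mathcal B$, with $b$ as in Step 1. Put
$$h=\xi-y',\qquad\psi=1-b(1-\phi)=(1-b)+b\phi.$$
The polynomial $\psi$ has degree at most $2L$ in $z$, and its coefficients are affine in $\phi$.

Let $I=\{0,\dots,\lceil N/2\rceil-1\}$, so that $n+2L<N$ for $n\in I$. Since $b$ annihilates $y'$, the expression $h_n-\sum_l\psi_lh_{n+l}$ is a linear combination of the residuals in (L3). By (L1), $\mathcal L(|\cdot|^2)^{1/2}$ is a seminorm. Therefore
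$$\mathcal L(|h_n|^2)=\mathcal L\Big(\Big|\sum_l\psi_lh_{n+l}\Big|^2\Big),\qquad n\in I.$$

Write $h_n=\sum_{j=0}^{N-1}H_je^{i2\pi jn/N}$ and $\Psi_j=\psi(e^{i2\pi j/N})$, and put
$$d_j=\sum_{n\in I}(\mathbf 1_\Omega(n)-p)e^{i2\pi jn/N}.$$
Then
$$\sum_{n\in I}(\mathbf 1_\Omega(n)-p)\,\mathcal L(|h_n|^2)=\sum_{j,j'}d_{j-j'}\,\mathcal L\Big(H_j\overline{\Psi_{j'}}\cdot\overline{H_{j'}\overline{\Psi_j}}\Big).$$
By (L1), each moment on the right has modulus at most $\frac12\mathcal L(|H_j\Psi_{j'}|^2+|H_{j'}\Psi_j|^2)$. By Parseval's identity, the whole sum has modulus at most $\max_j|d_j|\cdot\mathcal L(\|\psi\|^2\|h\|^2)$.

The expression $2\|1-b\|^2+2\|b\|_\infty^2\|\phi\|^2-\|\psi\|^2$ is a nonnegative quadratic polynomial in $\phi$. It is thus a sum of squares of affine functions. Conditions (L1) and (L2) give
$$\mathcal L(\|\psi\|^2\|h\|^2)\le\frac{C\nu}N\,\mathcal E(y').$$
The indices outside $I$ are treated in the same way using $\breve h$, since $\breve y'$ has the same poles as $y'$.

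By Bernstein's inequality for independent random variables, the sums $d_j$ for both halves are all at most $C\sqrt{M\log N}$ in modulus, with probability at least $1-N^{-2}$. This event depends only on $\Omega$. On it, (10) gives
$$|\mathcal E_\Omega(y')-p\,\mathcal E(y')|\le\frac{C\nu\sqrt{M\log N}}N\,\mathcal E(y')\le\frac p2\,\mathcal E(y').$$
So (19) holds with $\kappa=p/2$.

*Step 3: the noise.* The densities of $\Omega$ in the initial segments form a nonnegative reverse martingale with mean $p$, as do those in the final segments. Doob's inequality gives $\lambda\le2p/\epsilon$ with probability at least $1-\epsilon$. Given $\Omega$, Lemma 7 and Gaussian concentration give
$$\|\mathcal P_\Omega e\|_\diamond\le C\sigma\sqrt{\lambda\log N},\qquad\tau\le C\sigma\sqrt{K+\log N}$$
with probability at least $1-2N^{-2}$. The last condition in (10) now implies (20). Proposition 2 gives exactness and the error bound. $\square$
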